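# Bounded Runs of Reweighted Singular Value Thresholding With Adaptive Continuation Converge on Tame Problems, up to a Sharp Inner Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang et al. proposed the iteratively reweighted singular values function (IRSVF) algorithm for double nonconvex nonsmooth rank (DNNR) minimization. Their convergence theorem concerns one fixed objective. Their algorithm, however, multiplies the regularization parameter λ by a constant factor whenever the decrease of the objective falls below a tolerance. This paper analyzes that adaptive scheme all the way to λ = 0. For losses and penalties definable in a polynomially bounded o-minimal structure, with penalties from a class containing $l_p$, MCP, SCAD, and LSP, we prove a length estimate for bounded runs under every nonincreasing parameter sequence. It implies that bounded runs have finite length whenever the tolerance is at least $\lambda^{2+o(1)}$. This includes the original test if the loss is positive at zero. For coercive penalties, the only alternative to convergence is escape to infinity. The exponent is sharp: for every β > 0, the tolerance $\lambda^{2+\beta}$ produces a bounded nonconvergent run on a semialgebraic problem. For matrix completion with bounded weights, a Hölder inner penalty, and the original test, we also prove a length bound that needs neither coercivity nor the Kurdyka–Łojasiewicz property.**

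***Index Terms*— Adaptive continuation, double nonconvex nonsmooth rank minimization, finite length, Łojasiewicz inequality, low-rank matrix recovery.**

## I. Introduction

Low-rank matrices are often recovered by minimizing a smooth loss plus λ times a concave function of the singular values. Common choices are the $l_p$ function, the minimax concave penalty (MCP), the smoothly clipped absolute deviation (SCAD), and the log-sum penalty (LSP). The iteratively reweighted nuclear norm method [2] linearizes the penalty, whereas the generalized proximal gradient method [3] evaluates its proximal map. Zhang et al. [1] combined the two ideas. Their DNNR penalty is a composition of two concave functions, and IRSVF linearizes only the outer one.

The main theorem of [1] says that the iterates converge to a critical point if the objective is coercive and has the Kurdyka–Łojasiewicz (KŁ) property.¹ It belongs to the framework of [4]. Later work on Schatten-$p$ problems added extrapolation, rank identification, and rates [5], or removed repeated singular value decompositions [6]. These results keep λ fixed.

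The algorithm actually used in [1], called IRSVFc, changes λ in response to the iterates. If it stops changing λ at some $\lambda_{\min}>0$, a fixed-parameter theorem applies to the last stage, as for other continuation methods [7], [8]. This does not say whether the output has a limit as $\lambda_{\min}\to0$, which is the regime of exact data fitting.

Results for changing parameters are available under coherence conditions [9], under convexity [10], and for summable errors [11]. The closest recent works give KŁ analyses of penalty and smoothing methods with suitably chosen parameter sequences [12], [13]. To our knowledge, none covers arbitrary adaptive continuation with a non-Lipschitz penalty, or determines how accurately the inner problems may be solved. Our contributions are as follows.

1) Under the assumptions of Section II-B, we prove a length estimate for bounded runs that holds for **every** nonincreasing parameter sequence (Theorem 1). The sequence may depend on the iterates, wait arbitrarily long, and jump by arbitrary factors. Constant sequences recover the convergence theorem of [1] for this class of problems.

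2) We deduce that bounded runs of IRSVFc converge as $\lambda\to0$ if the tolerance is at least $\lambda^{2+o(1)}$ (Theorem 2). No larger exponent works for the whole class (Theorem 4). Thus, solving the inner problems too accurately can destroy convergence.

3) For matrix completion with bounded weights, a Hölder inner penalty, and the test of [1], we remove both the coercivity and the KŁ assumptions (Theorem 3).

The integral estimate in Lemma 2 adapts the talweg argument of Kurdyka and D'Acunto [14], [15]. Studying a rescaled objective with a small correction term is in the spirit of the control functions of [16].

¹The detailed statement is in the supplement of [1], which we did not consult. We use the description in its main text. No proof below relies on that theorem.

### A. Outlines

Section II states the problem and assumptions. Section III describes the algorithm and proves the main results. Section IV treats matrix completion and gives the counterexample. Section V concludes.

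### B. Notations

Matrices belong to $\mathbb R^{m\times n}$ with $m\ge n$. The norm is the Frobenius norm, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values. The Fréchet, limiting, and horizon subdifferentials [19] are $\hat\partial$, $\partial$, and $\partial^\infty$. We put $\operatorname{dist}(0,\emptyset)=\infty$ and $x_+=\max\{x,0\}$. The positive constants $c,C$ may change between lines and never depend on the iteration index.

## II. Problem Formulation

### A. Research Preliminaries

We fix a polynomially bounded o-minimal structure and call its sets and maps *definable*. One such structure contains all semialgebraic functions, all real powers, and all real analytic functions restricted to compact boxes. We use the following facts [17].

- Infima and pointwise limits of definable families are definable. A definable family of nonempty sets has a definable selection.
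- The domain of a definable function of one variable splits into finitely many points and intervals on which the function is $C^1$ and monotone. In a definable family, the number of pieces is bounded.
- As $z\downarrow0$, a definable function is either eventually zero or asymptotic to $cz^\kappa$ for some $c\ne0$ and $\kappa\in\mathbb R$.

We also use an elementary chain rule. If a curve $X(z)$ and the function $H(X(z))$ are differentiable at $z$, then

$$\frac{d}{dz}H(X(z))=\langle V,X'(z)\rangle\quad\text{for every }V\in\hat\partial H(X(z)).\tag{1}$$

This follows by applying the subgradient inequality on both sides of $z$.

### B. DNNR Minimization Problem

The problem is to minimize

$$F_\lambda(X)=g(X)+\lambda R(X),\qquad R(X)=\sum_{i=1}^n f(\sigma_i(X)),\qquad f=\varphi\circ\rho.\tag{2}$$

The choice in [1] is $\varphi=\rho$. Call a function on $[0,\infty)$ *regular* if it is concave and nondecreasing, vanishes at 0, and has a locally Lipschitz derivative that is positive at 0. A *power* is a function $x^p$ with $0<p<1$.

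**A1:** Each of $\varphi,\rho$ is regular or a power. If $\varphi$ is a power, so is $\rho$.

**A2:** The loss $g$ is nonnegative and has an $L$-Lipschitz gradient.

**A3:** The restrictions of $g,\varphi,\rho$ to bounded balls and intervals are definable.

*Remark 1:* MCP, SCAD, and LSP are regular. Thus, A1 and A3 cover $\varphi=\rho$ for each of these and for $l_p$, with any analytic or semialgebraic loss. Assumption A3 replaces the KŁ hypothesis. It is stronger in general.

Under A1, $f$ is concave and hence subadditive. Also, $f(x)\le Cx^h$ on bounded intervals for some $h\in(0,1]$. Since $\|\sigma(X)-\sigma(X')\|\le\|X-X'\|$, the function $R$ is $h$-Hölder on bounded sets.

By the formula of Lewis and Sendov [18], if $X=U\operatorname{Diag}(x)V^T$ is an ordered singular value decomposition (SVD), then

$$U\operatorname{Diag}(z)V^T\in\hat\partial R(X)\tag{3}$$

whenever $z_i=f'(x_i)$ for $x_i>0$ and $|z_i|\le f'(0+)$ for $x_i=0$. Here $f'(0+)=\infty$ if $\rho$ is a power.

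## III. Algorithm Scheme

### A. Weighted Thresholding Operator

Fix $\mu>L$. Given $X_{k-1}$ and $\lambda_k>0$, the IRSVF step computes

$$Y_k=X_{k-1}-\mu^{-1}\nabla g(X_{k-1})=U\operatorname{Diag}(y)V^T,\qquad w_i=\varphi'(\rho(\sigma_i(X_{k-1}))),$$

and sets

$$X_k=U\operatorname{Diag}(x)V^T,\qquad x_i\in\operatorname*{argmin}_{x\ge0}\ \lambda_kw_i\rho(x)+\frac\mu2(x-y_i)^2.\tag{4}$$

An infinite weight forces $x_i=0$. The weights are nondecreasing in $i$, and the minimizers are taken in nonincreasing order, as in [1, Proposition 1]. Write

$$\Delta_k=X_k-X_{k-1},\qquad F_k=F_{\lambda_k}(X_k),\qquad D_k=F_{\lambda_k}(X_{k-1})-F_k.$$

The constants in the next lemma remain bounded when $\lambda_k\to0$.

*Lemma 1:* Assume A1 and A2, and let $(\lambda_k)$ be positive and nonincreasing.

1) We have $D_k\ge\frac{\mu-L}2\|\Delta_k\|^2$. The sequence $F_k$ is nonincreasing, and $d_k:=\sqrt{D_k}\to0$.

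2) For every bounded ball $B$ there is $C$ such that, for all large $k$ with $X_k\in B$, some $Z_k\in\lambda_k\hat\partial R(X_k)$ satisfies

$$\|\nabla g(X_k)+Z_k\|\le Cd_k,\qquad \|X_k^TZ_k\|+\|Z_kX_k^T\|\le C\lambda_k.\tag{5}$$

*Proof:* Put $\bar x_i=\sigma_i(X_{k-1})$. Compare $x_i$ with $\bar x_i$ in (4), sum over $i$, and use $\|\bar x-y\|\le\|X_{k-1}-Y_k\|$. This gives

$$\lambda_k\sum_iw_i\big(\rho(x_i)-\rho(\bar x_i)\big)+\langle\nabla g(X_{k-1}),\Delta_k\rangle+\frac\mu2\|\Delta_k\|^2\le0.$$

Terms with infinite weight have $x_i=\bar x_i=0$ and are omitted. Concavity of $\varphi$ and A2 now give the bound on $D_k$. Since $0\le F_k\le F_{k-1}-D_k$, part 1 follows.

For part 2, let $Z_k=U\operatorname{Diag}(z)V^T$, where $z_i=\lambda_kf'(x_i)$ if $x_i>0$ and $z_i=\mu y_i$ otherwise. If $\rho$ is regular and $x_i=0$, optimality in (4) gives $\mu y_i\le\lambda_kw_i\rho'(0)\le\lambda_kf'(0)$. Thus, (3) shows that $Z_k\in\lambda_k\hat\partial R(X_k)$. The second bound in (5) follows from $xf'(x)\le f(x)$.

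For the first bound, note that

$$\|\nabla g(X_k)+\mu(Y_k-X_k)\|\le(L+\mu)\|\Delta_k\|.\tag{6}$$

By first-order optimality, $Z_k-\mu(Y_k-X_k)=U\operatorname{Diag}(\omega)V^T$, where

$$\omega_i=\lambda_k\big(\varphi'(\rho(x_i))-w_i\big)\rho'(x_i)\quad\text{if }x_i>0,$$

and $\omega_i=0$ otherwise. It suffices to prove $|\omega_i|\le C|x_i-\bar x_i|$. This is immediate if both functions are regular.

Let $\rho(x)=x^p$ and $x_i>0$. Second-order optimality in (4) gives

$$\lambda_kw_i\rho'(x_i)\le\mu x_i/(1-p).\tag{7}$$

If $\varphi$ is a power, then $\bar x_i>0$ and $\varphi'(\rho(x_i))/w_i=(\bar x_i/x_i)^\nu$ for some $\nu\in(0,1)$. The bound follows from (7) and $|t^\nu-1|\le|t-1|$.

If $\varphi$ is regular, then $|\varphi'(\rho(x_i))-w_i|\le Cx_i^{p-1}|x_i-\bar x_i|$. Fix $c_0>0$ with $\varphi'(\rho(2c_0))>0$. The bound is clear for $x_i\ge c_0$. For $x_i<c_0$ and large $k$, we have $\bar x_i<2c_0$, so $w_i$ is bounded away from zero. Then (7) gives $|\omega_i|\le Cx_i^p|x_i-\bar x_i|$. ∎

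### B. Adjustment of the Involved Parameters

**Algorithm 1** IRSVFc Without a Positive Lower Bound on λ

**Input:** $X_0$, $\lambda_1>0$, $\mu>L$, $0<\tau<1$, and a rule for the tolerances $T_k$.

For $k=1,2,\dots$:

1. Compute $X_k$ by (4).
2. If $D_k\le T_k$, set $\lambda_{k+1}=\tau\lambda_k$. Otherwise, set $\lambda_{k+1}=\lambda_k$.

A *stage* is a maximal block of steps with the same λ. The relative-decrease test of [1, Algorithm 1] corresponds to

$$T_k=\tau\lambda_kF_k.\tag{8}$$

We also consider the tighter rule

$$T_k=\lambda_k^2/\log(e+1/\lambda_k).\tag{9}$$

Our general condition on the tolerances is

$$\inf_k\ T_k/\lambda_k^{2+\delta}>0\quad\text{for every }\delta>0.\tag{10}$$

Rule (9) satisfies (10). Rule (8) does so if $g(\mathbf0)>0$, because then $\inf(g+R)>0$ and $F_k\ge c\lambda_k$. For least squares, $g(\mathbf0)>0$ just means that the data are nonzero.

### C. Two Łojasiewicz Inequalities

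*Lemma 2:* Let $G,R$ be bounded definable functions on a bounded open ball $B$. For $X\in B$ and $\varepsilon\ge0$, put $s(\varepsilon,X)=\operatorname{dist}(0,\hat\partial(G+\varepsilon R)(X))$.

1) There are $\theta\in(0,1)$ and $z_0>0$ such that

$$|G(X)|^\theta\le s(\varepsilon,X)+\varepsilon\quad\text{whenever }|G(X)|\le z_0.\tag{11}$$

2) Given $J_*\in\mathbb R$, put $H_\varepsilon=G/\varepsilon+R-J_*$. There are $\vartheta\in(0,1)$ and $\delta_0,z_0>0$ such that, for $0<\varepsilon\le1$,

$$|H_\varepsilon(X)|^\vartheta\le s(\varepsilon,X)/\varepsilon+\varepsilon^{\delta_0}\quad\text{whenever }|H_\varepsilon(X)|\le z_0.\tag{12}$$

*Proof:* For part 1, define

$$\psi(z)=\min\big\{1,\ \inf\{s(\varepsilon,X)+\varepsilon:\ \varepsilon\ge0,\ G(X)=z\}\big\}.$$

Let $\eta>0$. Where $\psi(z)<1$, select $\varepsilon(z)$, $X(z)$, and $V(z)\in\hat\partial(G+\varepsilon(z)R)(X(z))$, definably in $(z,\eta)$, so that

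$$G(X(z))=z,\qquad \|V(z)\|+\varepsilon(z)<\psi(z)+\eta.$$

Outside finitely many points, (1) gives $1+\varepsilon(z)(R\circ X)'=\langle V,X'\rangle$. Hence

$$\frac1{\psi(z)+\eta}\le\|X'(z)\|+|(R\circ X)'(z)|.$$

The entries of $X$ and the function $R\circ X$ are bounded, and their number of monotone pieces is bounded independently of $\eta$. Integrating and letting $\eta\downarrow0$ shows that $\int_{-1}^1dz/\psi(z)<\infty$. On each side of 0, therefore, $\psi(z)\sim c|z|^\kappa$ with $\kappa<1$. This proves (11).

For part 2, define

$$\psi_\varepsilon(z)=\min\big\{1,\ \inf\{s(\varepsilon,X)/\varepsilon:\ H_\varepsilon(X)=z\}\big\}.$$

Apply the same selection argument to $H_\varepsilon$, with $\varepsilon$ as an additional parameter. Now (1) gives $1\le(\psi_\varepsilon+\eta)\|X'\|$, so $\int_{-1}^1dz/\psi_\varepsilon(z)\le C$ uniformly in $\varepsilon$.

The pointwise limit $\psi_0=\lim_{\varepsilon\downarrow0}\psi_\varepsilon$ exists by piecewise monotonicity and is definable. By Fatou's lemma, $1/\psi_0$ is integrable on $[-1,1]$. Thus, $\psi_0(z)>|z|^\vartheta$ for some rational $\vartheta\in(0,1)$ and all small $z\ne0$.

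For such $z$, let $\bar\varepsilon(z)$ be the supremum of those $\varepsilon'\le1$ for which $\psi_\varepsilon(z)\ge|z|^\vartheta$ for all $\varepsilon\in(0,\varepsilon')$. This function is positive and definable, so $\bar\varepsilon(z)\ge|z|^N$ near 0 for some $N\ge1$. If $\varepsilon<|z|^N$, then $|z|^\vartheta\le\psi_\varepsilon(z)$. Otherwise, $|z|^\vartheta\le\varepsilon^{\vartheta/N}$. This proves (12). ∎

### D. Convergence Analysis

We impose the following condition on a run.

**(B):** Either $(X_k)$ is bounded, or $R$ is coercive and $\|X_k\|$ does not tend to infinity.

The penalties $l_p$ and LSP give a coercive $R$. If $\lambda_k\downarrow\lambda_\infty$ and $F_{\lambda_\infty}$ is coercive, then (B) holds because $F_{\lambda_\infty}(X_k)\le F_1$.

**Theorem 1:** Assume A1–A3. Let $(\lambda_k)$ be any positive nonincreasing sequence, with limit $\lambda_\infty\ge0$, and let the iterates (4) satisfy (B). Then they are bounded, and there is $\delta>0$, which may depend on the run, such that

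$$\sum_k\big(d_k-(\lambda_k-\lambda_\infty)^{1+\delta}\big)_+<\infty.\tag{13}$$

*Proof:* Put $\varepsilon_k=\lambda_k-\lambda_\infty$, $G=F_{\lambda_\infty}-\lim_kF_k$, and $R_k=R(X_k)$. The sequences

$$u_k=G(X_k)+\varepsilon_kR_k,\qquad e_k=u_k+\varepsilon_k$$

decrease to zero, and

$$u_k=u_{k-1}-(\varepsilon_{k-1}-\varepsilon_k)R_{k-1}-d_k^2.\tag{14}$$

Fix a bounded open ball $B$, and take $\theta$ from (11). Choose $\alpha\in(0,1/3]$ with $(1-\alpha)/\theta>1+\alpha$. Call an index $k$ *fast* if $d_k>e_k^{1-\alpha}$, and *slow* otherwise. All indices below are sufficiently large. In particular, $e_{k-1}\le1$.

*Step 1: Fast steps have finite total length.* By (14), $d_i^2\le e_{i-1}-e_i$. If $i$ is fast and $e_i\ge e_{i-1}/2$, then

$$d_i\le\frac{d_i^2}{e_i^{1-\alpha}}\le\frac{2(e_{i-1}-e_i)}{e_{i-1}^{1-\alpha}}\le\frac2\alpha\,(e_{i-1}^\alpha-e_i^\alpha).$$

If $e_i<e_{i-1}/2$, then $d_i\le e_{i-1}^{1/2}\le C(e_{i-1}^\alpha-e_i^\alpha)$. Consequently,

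$$\sum_{i>k,\ i\text{ fast}}d_i\le Ce_k^\alpha.\tag{15}$$

*Step 2: Estimates at slow indices.* Let $k$ be slow with $X_k\in B$. Then $G(X_k)=u_k-\varepsilon_kR_k$ is small, so (5) and (11) give

$$|G(X_k)|\le(Ce_k^{1-\alpha})^{1/\theta}\le e_k^{1+\alpha}.$$

Since $e_k=G(X_k)+\varepsilon_k(R_k+1)$, we obtain

$$e_k\le C\varepsilon_k,\qquad d_k\le C\varepsilon_k^{1-\alpha},\qquad |G(X_k)|\le C\varepsilon_k^{1+\alpha}.\tag{16}$$

Suppose that $\varepsilon_k$ is eventually zero. Then $\lambda_\infty>0$, so the run is bounded under either alternative of (B). Take $B$ to contain it. By (16), all late slow steps have $d_k=0$, and (15) proves the theorem.

From now on, assume that $\varepsilon_k>0$ for all $k$. Put $J_k=u_k/\varepsilon_k\ge0$ and $\gamma=\alpha h$. At slow indices with $X_k\in B$, (16) gives

$$|J_k-R_k|+d_k^2/\varepsilon_k\le C\varepsilon_k^\gamma.\tag{17}$$

*Step 3: The rescaled objective almost decreases between slow indices.* Let $k<l$ be consecutive slow indices with $X_k,\dots,X_l\in B$. We claim that

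$$J_l+d_l^2/\varepsilon_l\le J_k+C_1(\varepsilon_k^\gamma-\varepsilon_l^\gamma),\tag{18}$$

with $C_1$ independent of $k$ and $l$. By (15) and (16), $\|X_i-X_k\|\le C\varepsilon_k^\alpha$ for $k\le i\le l$. Hölder continuity and (17) then give

$$|R_i-J_k|\le C\varepsilon_k^\gamma\qquad(k\le i\le l).\tag{19}$$

If $\varepsilon_l\le\varepsilon_k/2$, then $\varepsilon_k^\gamma\le C(\varepsilon_k^\gamma-\varepsilon_l^\gamma)$, and (18) follows from (17) and (19).

If $\varepsilon_l>\varepsilon_k/2$, sum (14) from $k+1$ to $l$ and use (19):

$$\varepsilon_lJ_l+d_l^2\le\varepsilon_kJ_k-(\varepsilon_k-\varepsilon_l)(J_k-C\varepsilon_k^\gamma)=\varepsilon_lJ_k+C\varepsilon_k^\gamma(\varepsilon_k-\varepsilon_l).$$

Divide by $\varepsilon_l$ and use $\gamma\varepsilon_k^{\gamma-1}(\varepsilon_k-\varepsilon_l)\le\varepsilon_k^\gamma-\varepsilon_l^\gamma$. This proves (18).

*Step 4: Boundedness.* For any large $k<l$ with $X_k,\dots,X_l\in B$, we have

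$$R_l\le R_k+Ce_k^\gamma.\tag{20}$$

Indeed, (17) and (18) give this estimate between the first and last slow indices in $[k,l]$. Before the first and after the last, the iterates move by $O(e_k^\alpha)$ by (15) and (16), so Hölder continuity applies. The latter argument also covers the case with no slow index.

Under the second alternative of (B), there is $\bar R$ with $R_k\le\bar R$ infinitely often. Choose $B$ to contain the closed 1-neighborhood of $\{R\le\bar R+1\}$. Take such a $k$ so large that the error in (20) and all later $\|\Delta_l\|$ are less than 1. By induction, $X_l\in B$ and $R_l\le\bar R+1$ for every $l\ge k$. Thus, the run is bounded, and we may take $B$ to contain all of it.

*Step 5: Length of the slow steps.* If there are finitely many slow indices, (15) finishes the proof. Otherwise, define at slow indices

$$W_k=J_k+d_k^2/\varepsilon_k+C_1\varepsilon_k^\gamma.$$

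For consecutive slow indices $k<l$, (18) gives $W_l\le W_k-d_k^2/\varepsilon_k$. Hence $W_k$ decreases to some $J_*\ge0$. By (17), $J_k\to J_*$ along slow indices.

Apply (12) with this $J_*$, and put $\delta=\min\{\delta_0,\gamma\vartheta\}$. Together with (5) and (17), it yields

$$(W_k-J_*)^\vartheta\le C(d_k/\varepsilon_k+\varepsilon_k^\delta).$$

If $W_k=J_*$, then $d_k=0$. Otherwise, concavity gives

$$(W_k-J_*)^{1-\vartheta}-(W_l-J_*)^{1-\vartheta}\ge\frac{c\,d_k^2}{d_k+\varepsilon_k^{1+\delta}}\ge c\,(d_k-\varepsilon_k^{1+\delta})_+.$$

Summing over slow indices and adding (15) proves (13). ∎

*Remark 2:* If $\lambda_k$ is eventually constant, (13) gives $\sum_k\|\Delta_k\|<\infty$. By (5) and the continuity of $R$, the limit satisfies $0\in\partial F_{\lambda_\infty}(X_*)$. This is the conclusion of [1].

**Theorem 2:** Assume A1–A3, and let a run of Algorithm 1 satisfy (10) and (B).

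1) We have $\lambda_k\to0$ and $\sum_k\|X_k-X_{k-1}\|<\infty$. The limit $X_*$ satisfies $X_*^T\nabla g(X_*)=\mathbf0$ and $\nabla g(X_*)X_*^T=\mathbf0$. That is, it is a critical point of $g$ on the manifold of matrices of its rank.

2) Suppose also that $g(X)=\frac12\|\mathcal AX-b\|^2$ for a linear map $\mathcal A$, and that $T_k=o(\lambda_k^2)$, as in (9). If $\partial^\infty R(X_*)\cap\operatorname{range}\mathcal A^*=\{\mathbf0\}$, then

$$\mathbf0\in\partial R(X_*)+\operatorname{range}\mathcal A^*.\tag{21}$$

If $\varphi$ and $\rho$ are regular, (21) holds without this qualification, and $X_*$ minimizes $g$.

Condition (21) is the Karush–Kuhn–Tucker (KKT) condition for minimizing $R$ subject to $\mathcal AX=\mathcal AX_*$.

*Proof:* By (10), every step that does not end a stage lowers the nonnegative objective by at least $c\lambda_k^3$. Thus, every stage ends, and $\lambda_k\to0$.

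Take $\delta$ from Theorem 1. By (13), the sum of $d_k$ over the indices with $d_k\ge2\lambda_k^{1+\delta}$ is finite. Every other sufficiently large index satisfies

$$D_k<4\lambda_k^{2+2\delta}\le T_k$$

by (10), so it ends a stage. There is at most one such index for each value $\lambda_1\tau^j$, and their contribution is bounded by a geometric series. Hence $\sum_kd_k<\infty$, and Lemma 1 gives finite length. Passing to the limit in (5) gives the two identities.

For part 2, consider the indices that end stages. There $d_k/\lambda_k\to0$. By (5), the subgradients $S_k=Z_k/\lambda_k\in\hat\partial R(X_k)$ satisfy $\operatorname{dist}(S_k,\operatorname{range}\mathcal A^*)\to0$.

If $S_k$ has a bounded subsequence, any cluster point gives (21). Otherwise, $S_k/\|S_k\|$ has a nonzero cluster point in $\partial^\infty R(X_*)\cap\operatorname{range}\mathcal A^*$, which the qualification excludes. For regular $\varphi$ and $\rho$, the function $R$ is Lipschitz. Then $S_k$ is bounded, and (5) also gives $\nabla g(X_*)=\mathbf0$. ∎

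A run stopped at $\lambda_{\min}>0$ is an initial segment of the infinite run. Under the hypotheses of Theorem 2, its length is therefore bounded independently of $\lambda_{\min}$, and its output converges as $\lambda_{\min}\to0$.

## IV. Application and Counterexample

### A. Matrix Completion

Let $g(X)=\frac12\|\mathcal P_\Omega(X-M)\|^2$ and $\mu>1$. If some entries are missing and the penalty is bounded, as with MCP or SCAD, then $F_\lambda$ is not coercive. The next result covers this case and does not use A1, A3, or (B). At a kink of $\varphi$, any supergradient may serve as the weight. At 0, we use the right derivative.

**Theorem 3:** Let $\varphi,\rho$ be concave and nondecreasing, with $0\le\varphi(x)\le Kx$ and $0\le\rho(x)\le Kx^p$ for some $K>0$ and $p\in(0,1]$. For every $\Omega$, $M$, and $X_0$, Algorithm 1 with rule (8) satisfies

$$\sum_k\|X_k-X_{k-1}\|\le C\Big(\sqrt{F_{\lambda_1}(X_0)/\lambda_1}+\sqrt n\Big),\tag{22}$$

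where $C$ depends only on $\mu,\tau,\lambda_1,K,p$. The limit satisfies $\mathcal P_\Omega(X_*)=\mathcal P_\Omega(M)$.

*Proof:* The proof of Lemma 1, part 1, still applies. Compare $x_i$ with $y_i$ in (4). Since $w_i\le K$ and $\rho$ is subadditive,

$$\frac\mu2|y_i-x_i|^2\le\lambda_kK^2|y_i-x_i|^p.$$

Combining this with (6) and $2g=\|\nabla g\|^2$ gives

$$g(X_k)\le C\big(d_k^2+n\lambda_k^{2/(2-p)}\big).\tag{23}$$

Let stage $j$ have parameter $\lambda=\lambda_1\tau^{j-1}$. Let $P_j\ge Q_j$ be the values of $\sqrt{F_\lambda/\lambda}$ at its start and end. A step that does not end the stage has $d_k^2>\tau\lambda F_k$, so

$$\sqrt{F_\lambda(X_{k-1})}-\sqrt{F_k}\ge\frac{d_k^2}{2\sqrt{F_k}+d_k}\ge\frac{d_k}{1+2(\tau\lambda)^{-1/2}}.$$

The last step has $d_k\le\sqrt\tau\,\lambda Q_j$. Hence the sum of $d_k$ over the stage is at most $C(P_j-Q_j+\lambda Q_j)$.

At the last iterate of the stage, $P_{j+1}^2=Q_j^2+(\tau^{-1}-1)g(X_k)/\lambda$. By (23),

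$$P_{j+1}\le(1+C\lambda)Q_j+C\sqrt n\,\lambda^{p/(4-2p)}.$$

The parameters decrease geometrically. It follows that $\sup_jP_j\le C(P_1+\sqrt n)$, and then that $\sum_j(P_j-Q_j)\le C(P_1+\sqrt n)$. This proves (22), and (23) gives $g(X_*)=0$.

If some stage never ends, then $F_k\to0$ geometrically in that stage. The same estimates hold with $Q_j=0$, and again $g(X_*)=0$. ∎

*Corollary 1:* Consider matrix completion with regular $\varphi,\rho$ satisfying A3 and with $R$ coercive, for example with LSP. For all data and every starting point, Algorithm 1 with rule (9) converges to a KKT point of

$$\min R(X)\quad\text{subject to}\quad\mathcal P_\Omega(X)=\mathcal P_\Omega(M).$$

*Proof:* At the end of a stage, $d_k\le\lambda$. Thus, (23) with $p=1$ gives $P_{j+1}^2\le P_j^2+Cn\lambda$. Since $R(X_k)\le P_j^2$ throughout stage $j$, the run is bounded. Apply Theorem 2. ∎

### B. A Synthetic Problem With a Nonconvergent Run

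**Theorem 4:** Let $\beta>0$ and $\tau\in(0,1)$. Let $\varphi=\rho$ be SCAD, normalized to equal $x$ on $[0,1]$. There is a coercive semialgebraic loss on $\mathbb R^{3\times3}$ satisfying A2, with $g(\mathbf0)>0$, that has the following property. For every $\mu>L$ and every sufficiently small $\lambda_1$, Algorithm 1 with either

$$T_k=\lambda_k^{2+\beta}\qquad\text{or}\qquad T_k=\tau\lambda_k^{1+\beta}F_k$$

has a bounded run that does not converge.

In the construction, each reduction of λ moves the rescaled iterate to the far end of a curved valley. An accurate inner loop then travels the whole valley again.

*Proof: The loss.* Choose an even $N\ge4$ with $(N-1)\beta>2$, and put $\Lambda=\tau^{-1/(N-1)}>1$. Consider the Rosenbrock-type function

$$q(t,\xi)=\zeta^2+16\big(100t-4\zeta(1-\zeta)\big)^2,\qquad \zeta=\frac{\xi-1}{\Lambda-1}.$$

It is coercive, its only critical point is $(0,1)$, and $q(0,\Lambda)=1$. On $\{q\le2\}$, we have $|t|<0.15$. Let $\chi=\Theta\circ q$, where $\Theta$ is a nondecreasing semialgebraic $C^2$ function that is the identity on $[0,3]$ and is constant on $[4,\infty)$.

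Parametrize the diagonal matrices as $X=\frac12I+rE_1+zE_2+tE_3$, where $E_1=-I/\sqrt3$ and $E_1,E_2,E_3$ are orthonormal. Let $\mathcal N$ be the set of diagonal matrices with $r^2+z^2+t^2\le1/9$. Their diagonal entries lie in $[1/6,5/6]$. For a small $\kappa>0$, put

$$g_0(r,z,t)=\frac{r^N}N\big(1+\kappa\chi(t,z/r)\big),$$

extended by zero at $r=0$. This function is $C^2$, because $N\ge4$ and $\chi$ is constant outside a compact set.

Regard $g_0$ as a function of the diagonal of $X$. Multiply it by a nonnegative, compactly supported, semialgebraic $C^2$ cutoff in $(r,z,t)$ that equals 1 near $\mathcal N$, and add $\operatorname{dist}(X,\mathcal N)^2$. The resulting loss $g$ has the stated regularity, is coercive, and is positive at $\mathbf0$.

*The iteration.* We first fix $\kappa$ small, and then take $\lambda_1$ small. On $\mathcal N$, we have $R(X)=3/2-\sqrt3\,r$, and all weights equal 1. For small λ, the scalar problems in (4) are strictly convex. Thus, (4) is the gradient step of size $1/\mu$ for $g_0-\sqrt3\lambda r$, as long as that step stays in $\mathcal N$.

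Define $\ell$ by $\ell^{N-1}=\sqrt3\lambda$, and put $\hat r=r/\ell$ and $\hat z=z/\ell$. Then

$$F_\lambda=\tfrac32\lambda+\ell^N\Phi(\hat r,\hat z,t),\qquad \Phi(\hat r,\hat z,t)=g_0(\hat r,\hat z,t)-\hat r.$$

In the scaled variables, one step adds

$$-\mu^{-1}\ell^{N-2}\big(\partial_{\hat r}\Phi,\ \partial_{\hat z}\Phi,\ \ell^2\partial_t\Phi\big).$$

We show below that the scaled iterates stay in a fixed bounded set with $|t|<0.15$. On this set, the steps tend to zero uniformly as $\lambda_1\to0$, the iterates stay in $\mathcal N$, and $c\lambda\le F_\lambda\le C\lambda$. In particular, both tolerances are of order $\lambda^{2+\beta}$, and every stage ends. Moreover, Lemma 1 gives $D_k\ge c\ell^{2N}\|\nabla\Phi\|^2$, with the gradient taken at the start of the step. A stage can therefore end only where

$$\|\nabla\Phi\|^2\le C\ell^{(N-1)\beta-2},\tag{24}$$

and the right side tends to zero with $\lambda_1$.

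For fixed $(t,\xi)$, where $\xi=\hat z/\hat r$, the minimum of $\Phi$ over $\hat r$ is attained at $\hat r=(1+\kappa\chi)^{-1/(N-1)}$. Its value is

$$E(\chi)=-(1-1/N)(1+\kappa\chi)^{-1/(N-1)}.$$

The set $S=\{\Phi\le E(2)\}$ is compact, and $\hat r>0$ and $q\le2$ on it. At a critical point in $S$, the equations $\partial_{\hat z}\Phi=\partial_t\Phi=0$ force $\nabla q=0$. Hence the only such point is $(1,1,0)$.

*One stage.* Suppose that a stage starts within distance $\Lambda\kappa$ of $(\Lambda,\Lambda,0)$. While $1+\kappa^{2/3}<\hat r\le\Lambda+1$, we have

$$\partial_{\hat r}\Phi=\hat r^{N-1}-1+O(\kappa)\ge\kappa^{2/3},\qquad |\partial_{\hat z}\Phi|+|\partial_t\Phi|=O(\kappa).$$

By (24), the stage cannot end during this phase. The variable $\hat r$ decreases, while $\hat z$ and $t$ change by $O(\kappa^{1/3})$ in total. When $\hat r$ first enters $[1,1+\kappa^{2/3}]$, we have $\zeta=1+O(\kappa^{1/3})$ and $\chi=1+O(\kappa^{1/3})$. Since $E(2)-E(\chi)\ge c\kappa$ there,

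$$\Phi=E(\chi)+O(\kappa^{4/3})\le E(2).$$

By descent, the iterates stay in $S$ for the rest of the stage. By (24) and compactness, the stage ends within distance $\kappa$ of $(1,1,0)$.

Thus, $\zeta$ passes from near 1 to near 0 in small steps inside $S$. At some iterate it is close to $1/2$, and there $q\le2$ forces $t>1/200$. At the end of the stage, $|t|\le\kappa<1/400$.

Finally, replacing λ by $\tau\lambda$ multiplies $\hat r$ and $\hat z$ by $\Lambda$. The next stage therefore starts within distance $\Lambda\kappa$ of $(\Lambda,\Lambda,0)$. For the run that starts at this point, both $t>1/200$ and $|t|<1/400$ occur in every stage. Since $t$ is an unscaled coordinate of $X$, the run does not converge. ∎

## V. Conclusion

Under A1–A3, bounded runs of IRSVFc have finite length when the regularization parameter is driven to zero adaptively, provided that the inner tolerance is at least $\lambda^{2+o(1)}$. The test of [1] meets this condition when $g(\mathbf0)>0$, and the exponent 2 cannot be increased for this class of problems. For matrix completion with the penalties of Theorem 3, that test gives convergence without coercivity or the KŁ property.

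Two questions remain open. We do not exclude escape to infinity in matrix completion when the outer penalty is a power. Also, the loss in Theorem 4 is not a least squares loss, so smaller tolerances may be admissible for that subclass.
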